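# Exact Finite-Time Soft Control of Vicsek Agents with Headings in an Open Half Circle by One Slightly Faster Shill

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Guo showed that one *shill*, which observes the whole group and may jump anywhere, drives the headings of the noiseless Vicsek model from $[0,\pi)$ asymptotically to $\pi$. We prove that, from the same initial states, any prescribed heading can be reached *exactly and in finite time* by a fully informed shill with any speed limit above the agents' speed $v$. As in their model, the shill may display a heading different from its direction of motion. For $n$ agents with interaction radius $r$ and $v>0$, it needs to act at only $O(n+n^5r/v)$ steps, not counting idle steps in between. If the shill may jump and $v>114n^3r$, then $9n$ steps in total suffice from arbitrary headings, which is optimal up to a constant factor. For $r>0$ we also obtain the original asymptotic conclusion without feedback: one fixed control, with any speed limit above $v$, works for all groups of all sizes with headings in $[0,\pi)$.

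**Keywords:** Collective Behavior, Soft Control, Vicsek Model, Shill Agent, Finite-Time Synchronization

## I. Introduction

Agents that imitate their neighbors often end up moving together, but their common direction need not be the one we want. *Soft control*, introduced by Han, Li and Guo [1], changes this direction while leaving the local rule intact. One adds a controlled agent, the *shill*, which the others take for one of their own. For the noiseless model of Vicsek *et al.* [2], Theorem 1 of [1] says that headings starting in $[0,\pi)$ converge to $\pi$ if the shill always jumps onto the worst agent and pulls on it. That result leaves three questions.

(I) ***Can the shill finish its work?*** Under the law of [1], no heading ever equals $\pi$. We show that, from headings in $[0,\pi)$, a fully informed shill can give all agents exactly any prescribed heading in finite time. When the agents move, the number of interventions is polynomial in the group size and the ratio of radius to speed (Theorem 1).

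(II) ***How fast must the shill be?*** Any speed limit above the agents' speed is enough for Theorem 1, and no smaller limit is.

(III) ***How much must the shill know?*** For asymptotic synchronization from $[0,\pi)$ to $\pi$, with a positive radius, it needs neither the state nor the size of the group (Theorem 7). Exact synchronization cannot be guaranteed without information (Proposition 8).

The closest later work is by Han and Wang [3]. They use feedback to synchronize a Vicsek-like group asymptotically, with a shill of bounded speed that moves along its displayed heading and returns to every agent again and again. Our exact results use the deceptive headings allowed in [1]. For a shill that must move along its heading, we prove asymptotic synchronization of moving agents, from $[0,\pi)$ to any heading in $[0,\pi]$, under every speed limit above theirs.

Jadbabaie *et al.* [4] and Cohen and Agmon [5] prove convergence to a leader under connectivity assumptions, with linear averaging of angles. Genter *et al.* [6] bound the influence of added agents, mainly on stationary flocks. Kurz [7] uses strategic agents to shorten the Hegselmann–Krause dynamics, which already terminates without control. We know of no earlier theorem giving exact synchronization of the nonlinear Vicsek model by one shill from arbitrary positions.

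The difficulty is that every intervention changes the future neighbor graphs, and averaging over changing graphs can weaken a signal exponentially in the group size [8]. Our shill does not rely on its influence spreading through the group. It detaches the agents one position at a time and turns them in isolation.

Section II sets up the model. Section III proves the main theorem. Section IV treats shills with other abilities and gives the limits of the results. Section V contains concluding remarks.

## II. Soft Control of the Vicsek Model

There are $n\ge2$ ordinary agents, labelled $1,\dots,n$, and a shill, labelled $0$. Agent $i$ has position $x_i=(X_i,Y_i)\in\mathbb R^2$ and heading $\theta_i$. Write $e(\theta)=(\cos\theta,\sin\theta)$ and
$$N_i(t)=\{j\in\{0,\dots,n\}:|x_j(t)-x_i(t)|\le r\}.$$
The ordinary agents obey
$$\theta_i(t+1)=\arg\sum_{j\in N_i(t)}e(\theta_j(t)),\qquad x_i(t+1)=x_i(t)+v\,e(\theta_i(t+1)).\tag{1}$$
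If the sum vanishes, the heading is kept.

We choose $x_0(t)$ and the displayed heading $\theta_0(t)$. A shill with *speed limit* $V$ starts at an arbitrary given point and satisfies $|x_0(t+1)-x_0(t)|\le V$. A *jumping* shill, as in [1], chooses all its positions freely. Unless stated otherwise, the control may depend on the initial state, and hence on the future motion that this state determines.

The group is *exactly synchronized at $\theta^*$* if all ordinary headings equal $\theta^*$. It then stays so with the shill removed. A step is *active* if removing the shill at that step would change some updated heading. A set of ordinary agents moves *freely* if its members have no neighbors outside it. Throughout,
$$\alpha=\frac1{4n}.$$

We use four direct consequences of (1).

**(F1)** If the headings in $N_i(t)$ lie in an arc shorter than $\pi$, then $\theta_i(t+1)$ lies in that arc.

**(F2)** If $\sin(\theta_j(t)-a)\ge0$ for all $j\in N_i(t)$, then
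$$\sin(\theta_i(t+1)-a)\ge\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\sin(\theta_j(t)-a),$$
because the sum in (1) has length at most $|N_i(t)|$. The same holds with $a-\theta$ in place of $\theta-a$.

**(F3)** Let $S$ be the sum in (1) over the ordinary neighbors of $i$. Suppose that $S=0$, or that $S\cdot e(\phi)>0$ and $|S\cdot e(\phi+\pi/2)|\le1$. Then a neighboring shill makes $\theta_i(t+1)=\phi$ by displaying $\phi-\arcsin(S\cdot e(\phi+\pi/2))$. In particular, this works if $i$ has at most $m$ ordinary neighbors, all with headings within $1/m$ of $\phi$.

**(F4)** If $c$ minimizes $x_c\cdot e(\psi)$ over a set of agents, then a shill at $x_c-re(\psi)$ is a neighbor of exactly those members that are located at $x_c$.

## III. Exact Synchronization in Finite Time

The idea of the control is as follows. Suppose that a group has headings in $[-\alpha,\alpha]$. The shill flies at distance $r$ behind a rearmost agent and makes it zigzag with amplitude at least $\alpha$. The other agents average their headings and cannot follow the zigzag, so the chosen agent falls behind. Once out of range, it can be turned exactly.

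***Theorem 1.*** *Let $n\ge2$, $r\ge0$ and $V>v\ge0$. For all initial positions, all initial headings in $[0,\pi)$ and every heading $\theta^*$, a shill with speed limit $V$ can synchronize the group exactly at $\theta^*$ in finite time. If $v>0$, it can do so with at most*
$$K\left(n+\frac{n^5r}{v}\right)$$
*active steps, where $K$ is an absolute constant.*

The proof uses Lemmas 2–5, which follow it.

***Proof.*** First let $v>0$. The shill flies with velocity $(0,-v)$, displaying $\pi/2$, until it is more than $r$ below every agent, and then stops. By (F1) the headings stay in $[0,\pi)$, so during this flight each $Y_i-Y_0$ grows by at least $v$ per step. At most $n(1+2r/v)$ of these steps are active.

If nothing more is done, the agents now move freely. Call this the *reference motion*. By Lemma 3, $\theta_i(t)\to\phi_i\in[0,\pi)$ and $x_i(t)/t\to ve(\phi_i)$. Partition the agents into *flocks* with equal limits, and wait until different flocks are never again neighbors in the reference motion. Choose $\mu\in(\pi/3,2\pi/3)$ different from all the limits, and put $\omega=\mu-\pi$.

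We give the flocks the heading $\omega$ one at a time. Between stages the shill stands still and displays $\omega$. We maintain the following property: the untreated flocks follow the reference motion and, if nothing more is done, never meet the shill or a treated agent.

Suppose that some untreated limit is below $\mu$, and let $G$ be the untreated flock with the smallest limit $\phi$. Choose $\chi\in(\phi,\phi+\alpha)$ below $\mu$ and below all other untreated limits. Put $\psi=\chi-\alpha$ and $\nu=e(\chi+\pi/2)$. Then
$$|\phi-\psi|<\alpha,\qquad \psi+\alpha-\pi<\omega<\psi-2\alpha.$$
The limit of $\nu\cdot x_i(t)/t$ is negative for members of $G$ and for treated agents, and positive for all other ordinary agents. Let $b=\nu\cdot x_0$. At every sufficiently late time:

- the headings in $G$ are within $\alpha$ of $\psi$;
- along $e(\psi)$, the shill and the treated agents are more than $2r$ behind every member of $G$;
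- $G$ and the treated agents lie in $\{\nu\cdot x\le b\}$;
- the reference trajectories of the other untreated flocks remain in $\{\nu\cdot x>b+v+2r\}$ from then on.

Apply Lemma 2 to $G$ together with the treated agents. These agents and the shill stay in $\{\nu\cdot x\le b+v+r\}$, so they do not interact with the other flocks. This remains true after the stage, because $\nu\cdot e(\omega)<0$. Thus the property is maintained, at a cost of $O(|G|(1+n^4r/v))$ active steps. If all untreated limits exceed $\mu$, use the same argument after the reflection $\theta\mapsto\pi-\theta$.

When all agents have heading $\omega$, the shill waits until it is more than $r$ behind them along $e(\omega)$. One more application of Lemma 2, with $\psi=\omega$, gives the heading $\theta^*$. If $\theta^*$ is within $2\alpha$ of $\omega$, apply it twice, passing through $\omega+\pi$. Adding the costs gives the bound.

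Now let $v=0$. The shill walks from agent to agent cyclically. By Lemma 4(ii) it can bring all headings arbitrarily close to $\pi/2$. After a rotation of coordinates, the same lemma moves headings near any $\psi$ arbitrarily close to any heading within $\pi/2$ of $\psi$. Two such moves bring them arbitrarily close to $\theta^*$, and Lemma 5 finishes the proof. ∎

The heart of the argument is the next lemma. In it, "behind" is measured along $e(\psi)$.

***Lemma 2.*** *Let $V>v>0$ and $2\alpha\le|\omega-\psi|\le\pi$. Consider at most $n$ ordinary agents. Suppose that $k\ge1$ of them, called unfinished, have headings in $[\psi-\alpha,\psi+\alpha]$. Suppose that the others, called finished, have heading $\omega$ and are more than $2r$ behind every unfinished agent. Let the shill be more than $r$ behind every unfinished agent.*

*(i) A shill with speed limit $V$ can give all these agents the heading $\omega$ in finite time, with $O(k(1+n^4r/v))$ active steps. For a jumping shill this bounds the total number of steps. The implied constant is absolute.*

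*(ii) Suppose also that $\psi+\alpha-\pi\le\omega\le\psi-2\alpha$, and put $\nu=e(\psi+\alpha+\pi/2)$. If the agents and the shill start in $\{\nu\cdot x\le b\}$, they stay in $\{\nu\cdot x\le b+v+r\}$.*

***Proof.*** By rotation and reflection, assume that $\psi=0$ and $-\pi\le\omega\le-2\alpha$. We work in rounds. Each round finishes at least one agent and restores the hypotheses. Unfinished agents will always have $X$-velocity at least $v\cos\omega$, so the finished agents remain more than $2r$ behind them.

*Step 1: approach.* A jumping shill skips this step. Consider the free motion of the unfinished agents. By Lemma 3 their headings have limits $\phi_j$. Put $\phi=\max_j|\phi_j|$ and $X_{\min}(t)=\min_jX_j(t)$. At late times every rearmost agent has $|\phi_j|=\phi$, so
$$X_{\min}(t+1)-X_{\min}(t)\to v\cos\phi.\tag{2}$$
For large $T$, let $c$ be a rearmost agent at time $T$, and put $z=x_c(T)-(r,0)$. The shill waits at its present position $z_0$ and then flies straight to $z$ in $L=\lceil|z-z_0|/V\rceil$ equal steps, arriving at time $T$.

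As $T\to\infty$ we have $L=(v/V+o(1))T$. So the departure time tends to infinity, and the shill's $X$-velocity in flight is $V\cos\phi+o(1)$. By (2), for large $T$ the difference $X_{\min}-X_0$ decreases strictly during the flight. It equals $r$ on arrival, so no unfinished agent meets the shill earlier. The shill displays $\omega$ on the way, and none of these steps is active.

*Step 2: zigzag.* Let $c$ be the chosen rearmost unfinished agent. Reset the time to $0$ and translate so that $Y_c(0)=0$. Let $C(t)$ be the set of agents located at $x_c(t)$, and call the other unfinished agents *outsiders*. Put $\xi_j=X_j-X_c$.

The shill stays at $x_c(t)-(r,0)$, so it moves at speed $v$. While $c$ is rearmost, the shill affects only $C(t)$, by (F4). The next positions of the outsiders therefore do not depend on the heading it displays now. Let $\sigma=-1$ if $Y_c(t)>0$, and $\sigma=1$ otherwise. The control law is:

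- If some $\beta\in[3\alpha/2,2\alpha]$ puts $x_c(t)+ve(\sigma\beta)$ at distance more than $r$ from the next positions of all outsiders, give $C(t)$ the heading $\sigma\beta$. Call the step *clear*.
- Otherwise give $C(t)$ the heading $\sigma\alpha$. Call the step *blocked*.

Stop as soon as $\xi_j>2r$ for every outsider.

By induction, $C(t)$ only grows, and outsiders see only headings in $[-\alpha,\alpha]$. Indeed, a larger heading is given only to agents that will be out of their range. Hence all unfinished headings lie in $[-2\alpha,2\alpha]$, and (F3) makes the law feasible because $4\alpha=1/n$. Each $\xi_j$ is nondecreasing, so $c$ stays rearmost.

The choice of $\sigma$ gives $|Y_c|\le v\sin2\alpha\le2v\alpha$. Since $2\sin\alpha>\sin2\alpha$, it also gives:
$$\theta_c\text{ never has the same sign at three consecutive positive times.}\tag{3}$$

A clear step increases $\xi_j$ for every outsider by at least $v(\cos\alpha-\cos\frac{3\alpha}2)\ge v\alpha^2/3$. So there are at most $1+6r/(v\alpha^2)$ clear steps.

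*Step 3: counting the blocked steps.* Fix an unfinished agent $j$. Let $J$ be the set of times $s\ge1$ of the zigzag for which $j\notin C(s-1)$ and $\xi_j(s)\le r$. It is an initial interval of times. On $J$ put $w(s)=\sqrt{r^2-\xi_j(s)^2}$, which is nonincreasing. Call $s\in J$ *near* for $j$ if
$$|Y_j(s)|\le w(s)+2v\alpha.$$

If step $t$ is blocked, some outsider $j$ lands within $r$ of $q=x_c(t)+ve(2\sigma\alpha)$. The first coordinate of $q$ is at most $X_c(t+1)$, and the second has absolute value at most $2v\alpha$. Hence $t+1$ is near for $j$, and it suffices to count near times. In the other direction, for $s\in J$,
$$|Y_j(s)|\le w(s)-2v\alpha\quad\Longrightarrow\quad c\in N_j(s).\tag{4}$$

Call $s\in J$ *mild* if $|\theta_j(s)|\le(1-\frac1{2n})\alpha$. At a mild time,
$$\xi_j(s)-\xi_j(s-1)\ge v\,\frac{\alpha}{2n}\sin\frac{3\alpha}4\ge\frac{v\alpha^2}{4n}.$$
So there are at most $64n^3r/v$ mild times. They cut the rest of $J$ into at most $1+64n^3r/v$ intervals, which we call *runs*.

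Let $s,s+1\in J$. If some member of $N_j(s)$, possibly $j$ itself, has a nonpositive heading, then (F2) gives
$$\alpha-\theta_j(s+1)\ge\frac{\sin\alpha}{n}\ge\frac\alpha{2n}.$$
The mirror statement also holds. Consequently $\theta_j$ has constant sign on a run, and at every time of the run except the last, all neighbors of $j$ have headings of that sign.

Take a run with positive sign; the negative case is symmetric. Along it, $Y_j$ increases by at least $v\alpha/2$ per step. Let $s_1\le s_2$ be any two near times in the run, and put $\delta=w(s_1)-w(s_2)$. For every integer $s$ with
$$s_1+8+\frac{2\delta}{v\alpha}\le s\le s_2-8\tag{5}$$
we have
$$\begin{aligned}
Y_j(s)&\ge Y_j(s_1)+4v\alpha+\delta\ge-w(s_2)+2v\alpha,\\
Y_j(s)&\le Y_j(s_2)-4v\alpha\le w(s_2)-2v\alpha.
\end{aligned}$$
Since $w(s)\ge w(s_2)$, (4) gives $c\in N_j(s)$, and so $\theta_c(s)>0$. By (3), at most two integers satisfy (5). Hence $s_2-s_1<18+2\delta/(v\alpha)$.

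The total decrease of $w$ is at most $r$. Summing over the runs and adding the mild times, we find that $j$ has $O(1+n^3r/v)$ near times. Thus there are $O(n+n^4r/v)$ blocked steps.

The term $n$ can be dropped. A disc of radius $r$ excludes a set of values of $\beta$ of diameter at most $\pi r/v$. A blocked step therefore requires $n\pi r/v\ge\alpha/2$, and then $n\le8\pi n^3r/v$. Altogether, the zigzag stops after $O(1+n^4r/v)$ steps.

*Step 4: turn.* Let $C$ be the final set $C(t)$ and put $m=|C|$. It has no ordinary neighbors outside itself. Staying at $x_c-(r,0)$, the shill uses (F3) to give $C$ the heading $-2\alpha$, and then lowers this heading to $\omega$ by at most $1/m$ per step. This takes at most $2+\pi m$ steps.

The $X$-velocity of $C$ stays between $v\cos\omega$ and $v\cos\alpha$. Its gaps to the finished agents and to the outsiders therefore remain larger than $2r$. Declare $C$ finished. The hypotheses hold again, and summing over at most $k$ rounds proves (i).

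For (ii), note that $\nu\cdot e(\theta)=\sin(\theta-\alpha)\le0$ for $\theta\in[\alpha-\pi,\alpha]$. Only the zigzag can therefore increase $\nu\cdot x_i$ for an ordinary agent. During the zigzag $X_c$ increases and $|Y_c|\le2v\alpha$, so $\max_{i\ge1}\nu\cdot x_i$ rises by at most $2v\alpha$ per round, and by at most $v/2$ in all. The shill is always within $r$ of an agent, or on a segment joining an earlier position of its own to such a point. This proves (ii). ∎

For free motion we use Chazelle's theorem on the total $s$-energy [8, Theorem 1.1], in the following form. Suppose that finitely many real numbers $\tau_i(t)$ are updated by convex combinations over neighborhoods in undirected graphs with loops, with all neighbor weights bounded below by a positive constant. Then $\sum_t\sum_i\sum_{j\in N_i(t)}|\tau_i(t)-\tau_j(t)|^s<\infty$ for every $s\in(0,1]$.

The next lemma adapts his backward-path argument from [9], and we claim no novelty for it. The rate is needed only in Section IV.

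***Lemma 3.*** *Let $v>0$, and let a set of agents with headings in an arc shorter than $\pi$ move freely. Then $\theta_i(t)=\phi_i+O(t^{-3/4})$ for some $\phi_i$. Moreover, $|x_i(t)|-vt$ converges, and the polar angle of $x_i(t)$ converges with increments $o(1/t)$.*

***Proof.*** Rotate so that $|\theta_i|\le\gamma<\pi/2$. By (1), $\tan\theta_i(t+1)$ is a convex combination of the neighbors' values $\tan\theta_j(t)$, with weights at least $(\cos\gamma)/n$. Let $d(t)$ be the largest heading difference between neighbors. The cited theorem gives $E=\sum_td(t)^{1/4}<\infty$. Since $|\theta_i(t+1)-\theta_i(t)|\le d(t)$, the headings converge.

Fix $i$ and $T$. Put $j_T=i$ and define $j_t$ backwards. If $d(t)\le1/T$, take $j_t=j_{t+1}$. Otherwise use (F1) to choose $j_t\in N_{j_{t+1}}(t)$ with $\theta_{j_t}(t)\le\theta_{j_{t+1}}(t+1)$.

The second case occurs at most $ET^{1/4}$ times, and the values $d(t)$ in the first case sum to at most $ET^{-3/4}$. Thus $\theta_{j_t}(t)\le\theta_i(T)+ET^{-3/4}$ for all $t\le T$. Summing the displacements along this path gives
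$$Y_i(T)\le\max_jY_j(0)+vT\sin\theta_i(T)+(r+v)ET^{1/4}.$$
Together with the mirror inequality, this yields $Y_i(T)/T-v\sin\theta_i(T)=O(T^{-3/4})$. Hence
$$\frac{Y_i(T)}T-\frac{Y_i(T-1)}{T-1}=\frac{v\sin\theta_i(T)-Y_i(T)/T}{T-1}=O(T^{-7/4}).$$
So $Y_i(T)/T$, and therefore $\theta_i(T)$, is within $O(T^{-3/4})$ of its limit.

In coordinates with $\phi_i=0$, it follows that $X_i(t)-vt$ converges, that $Y_i(t)=O(t^{1/4})$, and that $Y_i$ has increments $O(t^{-3/4})$. These give the remaining claims. ∎

Say that *contact persists* if no nonempty set of ordinary agents moves freely from some time on. The following is a version of the standard propagation argument for bidirectional consensus; see [8], [10].

***Lemma 4.*** *(i) Put $I(t_0)=\{0\}$ and $I(t+1)=I(t)\cup\{i:N_i(t)\cap I(t)\ne\emptyset\}$. Suppose that for $t_0\le t\le t_1$ all headings lie in $[a,a+\pi)$ and $\sin(\theta_0(t)-a)\ge p>0$. If $I(t_1)$ contains all agents, then $\sin(\theta_i(t_1)-a)\ge(n+1)^{-n}p$ for every $i$.*

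*(ii) Suppose that the initial headings lie in $[0,\pi)$, that $\theta_0(t)\in(0,\pi)$ tends to $\theta^*\in[0,\pi]$, and that contact persists. Then all headings tend to $\theta^*$.*

***Proof.*** (i) We show by induction that $\sin(\theta_i(t)-a)\ge(n+1)^{1-|I(t)|}p$ on $I(t)$. If $I$ does not grow at a step, then by symmetry of the neighbor relation its members have no neighbors outside it, and (F2) preserves the bound. If it grows, every ordinary member of $I(t+1)$ has a neighbor in $I(t)$, and (F2) loses a factor of at most $n+1$.

(ii) The headings stay in $[0,\pi)$. Since contact persists, $I(t)$ eventually contains all agents, whatever $t_0$ is. By (i) with $a=0$, all headings eventually lie in $(0,\pi)$.

Let $m=\liminf_t\min_i\theta_i(t)$, and suppose that $m<\theta^*$. Then $\inf_t\theta_0(t)>0$, so $m>0$ by (F1). For $a\in(0,m)$, part (i) with $t_0$ large gives
$$m-a\ge\tfrac12(n+1)^{-n}\sin(\theta^*-a).$$
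Letting $a\uparrow m$ gives a contradiction. The reflection $\theta\mapsto\pi-\theta$ bounds the upper limit in the same way. ∎

Stationary agents cannot be detached, so they need a different final step.

***Lemma 5.*** *Let $v=0$ and $V>0$, and fix the positions. There is an $\varepsilon>0$ such that a shill with speed limit $V$ can exactly synchronize at $\theta^*$ any headings within $\varepsilon$ of $\theta^*$.*

***Proof.*** Take $\theta^*=0$. Choose a polygonal line that starts outside all the discs $\{z:|z-x_i|\le r\}$, meets each of them, and avoids the finitely many points common to two distinct boundary circles. Choose points $z_1,\dots,z_M$ in order along it, with spacing at most $V$, including the first point of entry into each disc. Then the agents in range of $z_l$ but of no earlier point all share one position.

The shill walks to $z_M$ displaying $0$, which keeps the headings small by (F1). It then visits $z_M,\dots,z_1$, staying $n$ steps at each. Number these steps $0,\dots,L-1$. Let $u_t$ be the displayed heading and $B_t$ the set of ordinary agents in range.

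Let $A$ be the symmetric adjacency matrix of the ordinary agents, with loops. Let $D$ be the diagonal matrix of its row sums, and put $P=D^{-1}A$. Near zero, (1) is smooth, with linearization
$$\theta(t+1)=D_t^{-1}\big(A\theta(t)+u_t\mathbf 1_{B_t}\big),\qquad D_t=D+\operatorname{diag}\mathbf 1_{B_t}.$$
Put $F(\theta(0),u)=A\sin\theta(L)$, with the sine taken in each coordinate. We claim that $\partial_uF(0,0)$ maps onto the range of $A$. Since $A$ is symmetric, it suffices to show that $A\lambda=0$ for every vector $\lambda$ orthogonal to the image of $\partial_uF(0,0)$.

Define $\lambda_0=\lambda$ and $\lambda_k=D_{L-k}^{-1}A\lambda_{k-1}$. Differentiating $\lambda\cdot F$ with respect to $u_{L-k}$ gives
$$\mathbf 1_{B_{L-k}}\cdot\lambda_k=0\qquad(1\le k\le L).\tag{6}$$
We prove by induction on $l$ that $\lambda_{ln}=P^{ln}\lambda$, and that $(P^k\lambda)_i=0$ whenever $k>ln$ and $i$ is in range of one of $z_1,\dots,z_l$. The case $l=0$ is trivial.

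Let $ln<k\le(l+1)n$, and assume that $\lambda_{k-1}=P^{k-1}\lambda$. Then $\lambda_k$ is obtained from $P^k\lambda$ by multiplying the coordinates in $B_{L-k}$ by positive factors. The coordinates of agents in range of $z_1,\dots,z_l$ vanish. The remaining members of $B_{L-k}$ share a position, so their coordinates are equal, and (6) makes them zero. Hence $\lambda_k=P^k\lambda$. The new coordinates of $P^k\lambda$ vanish for $n$ consecutive values of $k$, and so for all later ones by the Cayley–Hamilton theorem. This completes the induction.

Thus $P^k\lambda=0$ for large $k$. Since $P$ is similar to a symmetric matrix, $P\lambda=0$, and the claim follows. By the implicit function theorem, every sufficiently small $\theta(0)$ admits a small $u$ with $A\sin\theta(L)=0$. One more step, with the shill displaying $0$, makes every heading $0$. ∎

## IV. Stronger and Weaker Shills

Theorem 1 does not bound the idle time. For the jumping shill of [1] we can bound the total time, uniformly in the initial positions.

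***Theorem 6.*** *Let $v>0$ and $r\ge0$. For all initial positions and every $\theta^*$, a jumping shill can synchronize the group exactly at $\theta^*$ within*

*(a) $O(n+n^5r/v)$ steps, if the initial headings lie in an arc of length $1/(2n)$;*

*(b) $O(n^2(n+1)^n+n^5r/v)$ steps, if they lie in $[0,\pi)$;*

*(c) $9n$ steps, for arbitrary initial headings, if $v>114n^3r$.*

***Proof.*** (a) Apply Lemma 2(i) once. If $\theta^*$ is within $2\alpha$ of the midpoint of the arc, apply it twice, passing through the opposite heading.

(b) Let $[a,b]$ be the smallest interval containing the headings. While $b-a>2\alpha$, the shill displays $a+2\alpha$ and jumps onto agents $1,\dots,n$ in turn. By (F1) and Lemma 4(i), these $n$ steps shorten the interval by at least $(n+1)^{-n}\sin2\alpha$. After $O(n(n+1)^n)$ rounds, (a) applies.

(c) We show by induction on $k\le n$ that $k$ agents can be synchronized in $9k$ steps, with the shill within $r$ of one of them at each step. The case $k=0$ is empty.

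At time $0$, use (F4) to affect only the set $C$ of agents at one extreme position, and put $m=|C|$. The state of the other agents at time $1$ does not depend on the displayed heading. Prescribe their later trajectories as follows: they move freely until time $9m$, and are then controlled according to the induction hypothesis. These trajectories are realized, and $C$ is undisturbed, provided that $C$ is more than $2r$ from them at times $1,\dots,9k$.

Let $S$ be the sum in (1) over the ordinary neighbors of $C$ at time $0$. Choose angles $\phi_1,\dots,\phi_{9m-1}$ leading from $\arg S$ (any angle if $S=0$) to $\theta^*$, with increments at most $1/(2m)$. This is possible because $(9m-2)/(2m)>\pi$.

The shill sits on $C$ at times $1,\dots,9m-1$. By (F3), the heading of $C$ at each of these times $t$ can be chosen freely in the interval of length $1/(2n)$ centered at $\phi_t$, and its heading at time $9m$ can be set to $\theta^*$.

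Make the choices in order. For $t<9m-1$, the new position of $C$ must avoid at most $n$ discs of radius $2r$. The last choice determines all later positions by fixed translations, so it must avoid at most $9n^2$ such discs. Each disc excludes angles of measure at most $2\pi r/v$. Since $18\pi n^2r/v<1/(2n)$, an admissible choice always exists. ∎

We now weaken the shill and ask only for the asymptotic conclusion of [1]. Part (a) below builds on the classical spiral for intercepting a target of known speed and unknown direction. Part (b) concerns the kind of shill studied in [3].

***Theorem 7.*** *Let $V>v\ge0$ and $\theta^*\in[0,\pi]$.*

*(a) Let $r>0$. There is one control with speed limit $V$, depending only on $r,v,V,\theta^*$ and the shill's starting point, under which all headings tend to $\theta^*$ for every $n$, all initial positions and all initial headings in $[0,\pi)$.*

*(b) Let $v>0$ and $r\ge0$. For every initial state with headings in $[0,\pi)$, a fully informed shill can make all headings tend to $\theta^*$ while moving along its displayed heading, that is, with $x_0(t+1)-x_0(t)=s(t)e(\theta_0(t+1))$ and $0<s(t)\le V$.*

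***Proof.*** Fix a sequence $\vartheta_k\in(0,\pi)$ tending to $\theta^*$.

(a) The shill displays $\vartheta_t$ at time $t$. By Lemma 4(ii), it suffices to make contact persist. If $v=0$, let the shill visit every rational point infinitely often.

If $v>0$, put $\kappa=\min(V-v,r/2)$. Work in stages labelled by rational numbers $\ell$, using each label infinitely often. In a stage with label $\ell$, the shill first reaches the circle about the origin of radius $R(t)=vt+\ell$, at a time when $R(t)\ge1$. This is possible because $V>v$. It then stays on this growing circle and increases its polar angle by $\kappa/R(t)$ at step $t$, until it has made two full turns. Its speed is at most $v+\kappa$, and the stage ends because $\sum1/t=\infty$.

Suppose that a nonempty set moves freely from some time on, and let $i$ belong to it. By Lemma 3 there is a rational $\ell$ within $r/4$ of $\lim(|x_i(t)|-vt)$. In a late stage with this label, the difference between the polar angles of the shill and of $i$ grows by more than $2\pi$, in increments $(\kappa+o(1))/R(t)$. When it passes a multiple of $2\pi$, their distance is at most $r/4+\kappa+o(1)<r$. This is a contradiction.

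(b) Let $\mathcal D(t)$ be the closed disc about the origin of radius $r+\max_{i\ge1}|x_i(0)|+vt$. Outside it the shill has no ordinary neighbors. List the nonempty sets of ordinary agents as $G_1,G_2,\dots$, each infinitely often, and put $\theta_0(0)=\vartheta_1$.

In round $k$, the shill first flies at speed $V$ with heading $\vartheta_k$ until it is outside $\mathcal D(t)$. Let $y(t)$ be the trajectory that a member of $G_k$ would follow if $G_k$ moved freely from then on. By Lemma 3 there is an integer $L\ge1$ such that, for all large $T$, the distance from $q_T=y(T)-ve(\vartheta_k)$ to $\mathcal D(T-L)$ is at least $1$ and is bounded independently of $T$.

Put $\kappa=\frac12\min(v,V-v)$. Outside the disc, the shill can keep pace with its boundary. At each step it can also change its distance from the disc by up to $\kappa$, or its polar angle by up to $\kappa/|x_0|$. Since $\sum1/t=\infty$, for large $T$ it can reach $q_T$ at time $T-L$ without entering the disc. It then flies to $y(T)$ in $L$ equal steps, with heading $\vartheta_k$.

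Either $G_k$ has already met an outside agent in this round, or it meets the shill at time $T$. So contact persists. Whenever the shill has an ordinary neighbor in round $k$, it displays $\vartheta_k$. Its other headings have no effect, so Lemma 4(ii) applies. ∎

Finally we show which features of these results cannot be improved. Part (d) uses the twisted states familiar from rings of oscillators [11]; a related hexagon appears in [1].

***Proposition 8.***

*(a) Theorems 1 and 7 fail if $V\le v$.*

*(b) For every $r$ and $v$, some initial state with equal headings requires at least $2n$ active steps to be synchronized exactly at $\pi$.*

*(c) No control independent of the initial state achieves exact synchronization at $\theta^*$ from all states with headings in $[0,\pi)$.*

*(d) Let $v=0$, $r>0$ and $\varepsilon\in(0,\pi)$. There is a group with headings in $[0,\pi+\varepsilon]$ that no single shill can synchronize, even asymptotically and even by jumping.*

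***Proof.*** For (a)–(c), give all agents the same position and heading. They then stay together. For (a), let them start out of range and head directly away from the shill, which then never meets them. For (b), start with heading $0$. Each active step turns them by at most $\arcsin(1/n)\le\pi/(2n)$, and the other steps do not turn them.

For (c), the map $\theta\mapsto\arg(ne(\theta)+e(\theta_0))$ is injective on the circle. For a fixed control, a fixed final time and a fixed set of contact times, at most one initial heading therefore leads to $\theta^*$. Only countably many initial headings can succeed.

For (d), the convex hull of $e(0)$, $e((\pi+\varepsilon)/2)$ and $e(\pi+\varepsilon)$ contains a disc of some radius $\rho>0$ about the origin. Put $M$ agents at each vertex of a regular pentagon of side $r$. Using these three headings, make the mean heading vector at vertex $k$ equal to $\rho e(2\pi k/5)+O(1/M)$. Whatever the shill does, the agents at vertex $k$ have a common heading $2\pi k/5+\delta_k$ at time $1$, with $\delta_k=O(1/M)$.

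Without the shill, the update of $\delta$ commutes with adding a constant. Its linearization at $0$ is
$$\delta_k\mapsto\frac{\gamma\delta_{k-1}+\delta_k+\gamma\delta_{k+1}}{1+2\gamma},\qquad\gamma=\cos\frac{2\pi}5>0.$$
Any two rows of this stochastic matrix have positive entries in a common column. So it contracts $\Delta=\max_k\delta_k-\min_k\delta_k$ by a factor $q<1$. With the shill, for small $\Delta(t)$ and large $M$,
$$\Delta(t+1)\le q\Delta(t)+O\big(\Delta(t)^2+1/M\big),$$
uniformly over all controls. For a small fixed $\eta>0$ and large $M$, the bound $\Delta\le\eta$ therefore holds forever. The five headings never approach one another. ∎

## V. Concluding Remarks

For headings in $[0,\pi)$, soft control of the noiseless Vicsek model can be brought to an end. A fully informed shill with a deceptive heading and any speed advantage can produce exactly the desired direction, after which it is no longer needed. If $r>0$ and only convergence to a heading in $[0,\pi]$ is required, the shill needs no feedback.

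Several problems remain open. Our polynomial bound for general headings in $[0,\pi)$ counts active steps, and we do not know whether a jumping shill always has a polynomial bound on the total time. We have not shown that the term $n^5r/v$ is necessary. Our control spreads the group out, so it does not address the problem, raised in [1], of keeping the group connected. Exact synchronization by a shill that moves along its displayed heading is not settled here. Finally, arbitrary initial headings can be handled when $v>114n^3r$ and cannot in general when $v=0$; we leave the range in between open.

## References

[1] J. Han, M. Li and L. Guo, Soft control on collective behavior of a group of autonomous agents by a shill agent, *J. Syst. Sci. Complex.* 19 (2006), 54–62; arXiv:1007.0803.

[2] T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen and O. Shochet, Novel type of phase transition in a system of self-driven particles, *Phys. Rev. Lett.* 75 (1995), 1226–1229.

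[3] J. Han and L. Wang, Nondestructive intervention to multi-agent systems through an intelligent agent, *PLoS ONE* 8 (2013), e61542.

[4] A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48 (2003), 988–1001.

[5] S. Cohen and N. Agmon, Converging to a desired orientation in a flock of agents, arXiv:2010.04686.

[6] K. Genter, N. Agmon and P. Stone, Ad hoc teamwork for leading a flock, *Proc. AAMAS*, 2013.

[7] S. Kurz, Optimal control of the convergence time in the Hegselmann–Krause dynamics, arXiv:1411.4814.

[8] B. Chazelle, The total $s$-energy of a multiagent system, *SIAM J. Control Optim.* 49 (2011), 1680–1706; arXiv:1004.1447.

[9] B. Chazelle, The convergence of bird flocking, *J. ACM* 61 (2014), Article 21.

[10] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automat. Control* 50 (2005), 169–182.

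[11] D. A. Wiley, S. H. Strogatz and M. Girvan, The size of the sync basin, *Chaos* 16 (2006), 015103.
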